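# State Space Collapse in Demand Dispatch under Uncertainty and Hard Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

In *demand dispatch*, aggregations of flexible loads are operated as leaky batteries. Mathias, Moye, Meyn and Warrington showed that under optimal allocation the marginal costs of all load classes lie in a two-dimensional subspace. Their theorem concerns a known net-load and loads without hard limits, and it assumes that a smooth optimizer exists.

This paper determines when the collapse survives uncertainty and hard limits. Load and ramping costs are strongly convex, one load class has no hard limits, and the other classes are able to hold their initial state. The net-load is any adapted process satisfying a moment condition.

Limits on energy and on generator ramping never destroy the collapse. When power is limited as well, the collapse holds among the classes that are not at a power limit, for all problem data, *if and only if* no square-integrable martingale of the operator's filtration satisfies $N(t)=t$ on a set of positive measure. Scheduled forecast updates and Brownian noise meet this condition. A single exponentially timed event does not, and it can make the marginal costs of $M$ classes span $\mathbb R^M$ while no limit is active. For every filtration, if each power-limited class can cross its energy range in time $h$, then the mean-square distance from the collapsed set is $O(h)$. This order is sharp.

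## 1 Introduction

This paper has two aims: 1) to find out how much of the state space collapse of [1] remains when the net-load is uncertain and the loads have hard limits, and 2) to describe the resulting prices.

### 1.1 Control of flexible loads

The resource allocation problem of [3] balances a net-load using one generator and $M$ classes of loads. The state of charge (SoC) of class $i$ obeys
$$\dot x_i=-\alpha_i x_i-z_i, \tag{1}$$
where $\alpha_i\ge0$ is a leakage rate and $z_i$ is the power supplied to the grid. Loss of quality of service is measured by a convex cost $c_i(x_i)$.

The main theorem of [1] states that there is a scalar co-state $\lambda^\star$ with
$$c_i'(x_i^\star(t))=\alpha_i\lambda^\star(t)-\dot\lambda^\star(t),\qquad 1\le i\le M. \tag{2}$$
Two numbers therefore determine the whole SoC vector. The phenomenon has its roots in cheap control [4, 5]. The journal version [2] has this collapse as its main result and applies it to distributed control. (Only the abstract of [2] was available to me, so comparisons of hypotheses refer to [1].)

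Three restrictions accompany (2) in [1]. Existence and smoothness of the optimizer, the value function and the co-state are postulated, in assumptions (A2)–(A4). The hard limits of [3] are dropped. Finally, the net-load is known in advance, and the stochastic case is left as future work. Later papers handle limits and forecasts by model predictive control [6, 7]. I know of no earlier result that decides whether (2) persists in that setting.

The results below assume (B1) and (B2) of Section 2. In particular, one class has no hard limits, whereas in [1] no class has any.

1. Under arbitrary uncertainty, energy limits and ramp limits, (2) holds for every class without a power limit. The derivative $\dot\lambda^\star$ becomes a drift, and $c_i'$ becomes a subgradient (Thm. 3.1). Assumptions (A2)–(A4) are not needed (Cor. 3.2).
2. With power limits, one may ask that each class either obey (2) or be at a power limit. Thm. 3.3, the main result, characterizes the information structures for which this is always true.
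3. When it is false, the marginal costs can have full rank $M$ (Prop. 3.5). An approximate collapse still holds for classes with large power limits, at a sharp rate (Thm. 3.6).

If the net-load is known and the costs are differentiable, the unconstrained class can be dispensed with (Prop. 3.7). Under uncertainty it cannot (Section 5.3).

Several tools are borrowed. Co-states defined by conditional expectation go back to Bismut [8]. The subproblem of a power-limited class is a relative of the bounded-velocity follower [9], and convergence rates for related stochastic tracking problems are studied in [10]. Lemma 7.2 uses F. Riesz's rising sun construction. The Brownian example rests on the coupling method of Tsirelson [11], which Warren [12] applied to sticky Brownian motion.

### 1.2 Consequences for markets

The equilibrium price in [1] depends on the future net-load, and its authors question whether a market could produce it. The price obtained here uses only the information available at the time. It has a drawback of its own. With Brownian information, smooth costs and a single class free of power limits, a volatile price drives every class with a different leakage rate to one of its hard limits (Prop. 4.2).

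Section 2 sets up the model, and Section 3 states the collapse results. Prices are treated in Section 4 and explicit examples in Section 5. Section 6 concludes, and the remaining proofs are in the appendix.

## 2 Preliminaries

### Notation

- $T$: the time horizon. The subscript $\sigma$ denotes a sum over classes, as in $x_\sigma=\sum_i x_i$.
- $\mathbb F=\{\mathcal F_t\}$: the operator's information, a filtration satisfying the usual conditions. Conditional expectation given $\mathcal F_t$ is written $\mathsf E_t$.
- Processes and subsets of $[0,T]\times\Omega$ are progressively measurable, and martingales are right-continuous. "Null" and "a.e." refer to $dt\times d\mathsf P$.
- $\mathsf I[f]=\mathsf E\int_0^T f(t)\,dt$, and $L^p$ is the space of processes with $\mathsf I[|f|^p]<\infty$.
- $\ell$, $g$, $\gamma$: net-load, generation and ramp rate.
- $\mathcal L$: the set of power-limited classes. For $i\in\mathcal L$, the compact interval $Z_i$ is the allowed range of $z_i$.
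- $D_i=\{\xi:c_i(\xi)<\infty\}$: the energy range of class $i$.

### 2.1 The resource allocation problem

Given deterministic initial values $x^0$ and $g^0$, the problem is to minimize
$$J=\mathsf I\Big[c_g(g)+c_d(\gamma)+\sum_i c_i(x_i)\Big] \tag{3}$$
over $z_i,\gamma\in L^2$, subject to (1) and
$$\ell=g+z_\sigma,\qquad \dot g=\gamma,\qquad z_i\in Z_i\quad(i\in\mathcal L). \tag{4}$$
Energy and ramp limits are expressed by letting $c_i$ and $c_d$ take the value $+\infty$. The following assumptions are in force unless stated otherwise.

**(B1)** The functions $c_i,c_d:\mathbb R\to[0,\infty]$ are lower semicontinuous and $\mu$-strongly convex, with $\mu>0$. The function $c_g:\mathbb R\to[0,\infty)$ is convex and $C^1$. The initial state can be held: $c_d(0)<\infty$, $x_i^0\in D_i$ for all $i$, and $-\alpha_ix_i^0\in Z_i$ for $i\in\mathcal L$.

**(B2)** Class 1 has no hard limits: $1\notin\mathcal L$, and $c_1$ is finite and $C^1$. Moreover $\mathsf I[c_1(r\ell)]<\infty$ for every $r\in\mathbb R$.

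The moment condition holds if $\ell$ is bounded, or if $c_1$ is quadratic and $\ell\in L^2$. The net-load need not be continuous or Markov. Class 1 may be a load with soft limits, or a penalized account of accumulated imbalance.

### 2.2 Optimal plans

Classes without power limits can exchange energy arbitrarily fast, so the infimum need not be attained. In [1] this is handled by allowing a jump at time zero. Under uncertainty, jumps may be needed at any time.

A *plan* is a pair $p=(x,\gamma)$ with components in $L^2$ such that, with $g=g^0+\int_0^\cdot\gamma$,
$$x_\sigma(t)=x_\sigma^0-\int_0^t\Big(\sum_i\alpha_ix_i+\ell-g\Big)\,ds\quad\text{a.e.}, \tag{5}$$
and $x_i\in\mathcal X_i$ for $i\in\mathcal L$. Here $\mathcal X_i$ is the set of solutions of (1) that start at $x_i^0$ and have input in $Z_i$. Every solution of (1) and (4) is a plan. The next result shows that passing to plans does not change the optimal value.

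**Proposition 2.1.**

(i) There is a unique optimal plan $p^\star$. Its cost is finite, and every plan $p$ satisfies
$$J(p)-J(p^\star)\ge\tfrac\mu2\,\mathsf I[|p-p^\star|^2]. \tag{6}$$

(ii) For each plan $p$ of finite cost and each $h\in(0,1]$, there is a solution $p^h$ of (1) and (4), with the given initial values, such that $J(p^h)\le J(p)+Kh$. The constant $K$ does not depend on $p$, $h$, the power limits or $\mathbb F$. With the convention $x_i(s)=x_i^0$ for $s<0$,
$$x_i^h(t)=hx_i^0+\frac{1-h}{h}\int_{t-h}^tx_i(s)\,ds,\qquad i\ge2. \tag{7}$$

In particular, every minimizing sequence for the original problem converges to $p^\star$ in $L^2$.

## 3 State space collapse

Let $\psi_i(m)$ be the minimizer of $c_i(\xi)-m\xi$. The map $\psi_i$ is nondecreasing and Lipschitz, and $\xi=\psi_i(m)$ if and only if $m\in\partial c_i(\xi)$. The *collapsed set* is
$$\mathsf X^\star=\big\{(\psi_1(\alpha_1a-b),\dots,\psi_M(\alpha_Ma-b)):\ (a,b)\in\mathbb R^2\big\}.$$
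It is a Lipschitz image of the plane, and it depends on neither $\ell$ nor $\mathbb F$.

**Theorem 3.1.** Let $\mathbb F$ be any filtration, and assume (B1) and (B2). Then $c_g'(g^\star)\in L^1$, and there is $\eta^\star\in L^1$ such that the processes
$$\lambda^\star(t)=-\mathsf E_t\!\int_t^T\!\eta^\star ds,\qquad \beta^\star(t)=-\mathsf E_t\!\int_t^T\!\big(c_g'(g^\star)+\lambda^\star\big)ds,\qquad m_i=\alpha_i\lambda^\star-\eta^\star \tag{8}$$
satisfy
$$\beta^\star\in\partial c_d(\gamma^\star)\quad\text{a.e.}, \tag{9a}$$
$$m_i\in\partial c_i(x_i^\star)\quad\text{a.e.},\qquad i\notin\mathcal L, \tag{9b}$$
$$x_i^\star\ \text{ minimizes }\ \mathsf I[c_i(x_i)-m_ix_i]\ \text{ over }\mathcal X_i,\qquad i\in\mathcal L. \tag{9c}$$
Conversely, a plan that satisfies (8) and (9) with $\eta^\star,c_g'(g^\star)\in L^2$ is optimal.

The process $\eta^\star$ is the drift of $\lambda^\star$, so (9b) extends (2).

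Suppose there are no power limits. Then $x^\star\in\mathsf X^\star$ a.e. The map $\eta\mapsto\sum_i\psi_i(\alpha_i\lambda-\eta)$ is a decreasing bijection of $\mathbb R$, because $\psi_1$ is an increasing one. Hence
$$\eta^\star=G(x_\sigma^\star,\lambda^\star) \tag{10}$$
for a deterministic function $G$. Equations (5), (8) and (9) then form a closed system in the four scalars $(x_\sigma^\star,g^\star,\lambda^\star,\beta^\star)$, for any $M$.

**Corollary 3.2.** Assume only (A1) of [1]: there are no hard limits, $\ell$ is deterministic and $C^1$, the costs $c_i,c_g$ are nonnegative, $C^2$ and strongly convex, and $c_d(\gamma)=\kappa\gamma^2$ with $\kappa>0$. Then $J(p^\star)$ is the optimal value of the problem in [1]. On $[0,T]$, $x^\star$ is $C^1$, $\lambda^\star$ is $C^2$, (2) holds, and
$$\dot\beta^\star=c_g'(\ell-z_\sigma^\star)+\lambda^\star,\qquad \dot z_\sigma^\star=\dot\ell-\frac{\beta^\star}{2\kappa},\qquad \lambda^\star(T)=\beta^\star(T)=0.$$
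If the $c_i$ are $C^3$, the individual ramps $\dot z_i^\star$ also exist and are continuous.

These are the equations of [1, Thm. 3.1].

### 3.1 Power limits

Call class $i$ *unsaturated* at $(t,\omega)$ if $i\notin\mathcal L$, or if $z_i^\star$ lies in the interior of $Z_i$. A saturated class cannot be expected to follow $\psi_i(m_i)$. Whether an unsaturated class does so depends on how information arrives.

**Definition.** The filtration $\mathbb F$ is *calm* if, for every square-integrable martingale $N$, the set $\{(t,\omega):N(t)=t\}$ is null.

**Theorem 3.3.**

(i) Suppose that $\mathbb F$ is calm and that (B1) and (B2) hold. Then for a.e. $(t,\omega)$, every unsaturated class satisfies
$$\alpha_i\lambda^\star(t)-\eta^\star(t)\in\partial c_i(x_i^\star(t)). \tag{11}$$

(ii) Suppose that $\mathbb F$ is not calm. Then there is a problem on $\mathbb F$ satisfying (B1) and (B2), with two classes and quadratic costs, for which the conclusion of (i) fails for every choice of processes $\lambda^\star,\eta^\star$.

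Thus calmness is necessary and sufficient for collapse among the unsaturated classes in all problems on $\mathbb F$. The following auxiliary fact supplies examples. No novelty is claimed for it, and a proof in the spirit of [11, 12] is included for completeness.

**Lemma 3.4.** Let $0=t_0<\dots<t_n=T$ be deterministic, and let $W$ be an $\mathbb F$-Brownian motion of dimension $d\ge0$. Suppose that for $t\in[t_k,t_{k+1})$, the field $\mathcal F_t$ is generated, up to null sets, by $\mathcal F_{t_k}$ and the increments of $W$ on $[t_k,t]$. Then $\mathbb F$ is calm.

This covers a known net-load, arbitrary forecast updates at scheduled times, and any net-load adapted to a Brownian motion.

In contrast, let $\tau$ be exponential with mean one, and let $\mathbb F^\tau$ be the filtration generated by $\mathbb 1\{\tau\le t\}$. The martingale $N(t)=t\wedge\tau-\mathbb 1\{\tau\le t\}$ equals $t$ before $\tau$, so $\mathbb F^\tau$ is not calm. Here the marginal costs need not lie in any proper subspace.

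**Proposition 3.5.** For every $M\ge2$ there is a problem on $\mathbb F^\tau$ satisfying (B1) and (B2), with identical quadratic SoC costs and $\alpha_i=0$, in which no limit is active before $\tau$. Nevertheless, on every open subinterval of $(0,\tau\wedge T)$, the vectors $(c_i'(x_i^\star(t)))_{i\le M}$ span $\mathbb R^M$.

The reason is precaution. Each class stores energy against the coming event, in an amount that depends on its own power limit.

### 3.2 Approximate collapse

Let $p^\infty=(x^\infty,\gamma^\infty)$ be the optimal plan when the power limits are removed and all other limits are kept. By Thm. 3.1, $x^\infty\in\mathsf X^\star$ a.e.

**Theorem 3.6.** Let $\mathbb F$ be any filtration, assume (B1) and (B2), and let $0<h\le1$. Suppose that for each $i\in\mathcal L$ the range $D_i$ has finite length $|D_i|$, and that
$$-\alpha_i\xi\pm|D_i|/h\in Z_i\qquad\text{for all }\xi\in D_i .$$
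Then $0\le J(p^\star)-J(p^\infty)\le Kh$, and
$$\mathsf I\big[\operatorname{dist}(x^\star,\mathsf X^\star)^2\big]\le\mathsf I\big[|x^\star-x^\infty|^2\big]\le 2Kh/\mu .$$
The order $h$ cannot be improved in any of these bounds.

### 3.3 Hard limits on every class

For a known net-load, the collapse requires neither (B2) nor a constraint qualification.

**Proposition 3.7.** Suppose that $\mathbb F$ is trivial, every class is power-limited, (B1) holds, and some plan has finite cost. Suppose that each $c_i$ is $C^1$ on the interior of $D_i$. Then there is a unique optimal plan. For a.e. $t$ there are $a,b\in\mathbb R$ such that
$$c_i'(x_i^\star(t))=\alpha_ia-b$$
for every $i$ with $x_i^\star(t)\in\operatorname{int}D_i$ and $z_i^\star(t)\in\operatorname{int}Z_i$.

## 4 Real time prices

Set $\varrho^\star=-\lambda^\star$, which is an adapted process. Suppose that $c_1'$ and $c_g'$ are Lipschitz. For a solution of (1) from $x_i^0$ with $z_i\in L^2$, integration by parts gives the revenue of class $i$ as
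$$\mathsf I[\varrho^\star z_i]=\mathsf I[m_ix_i]-x_i^0\,\mathsf E\lambda^\star(0). \tag{12}$$
For $i\notin\mathcal L$, the right side defines the revenue of an arbitrary $x_i\in L^2$.

**Proposition 4.1.** If $c_1'$ and $c_g'$ are Lipschitz, then $\varrho^\star$ is a competitive equilibrium price. That is, each $x_i^\star$ maximizes revenue minus $\mathsf I[c_i(x_i)]$ within the limits of its class, and $g^\star$ maximizes $\mathsf I[\varrho^\star g-c_g(g)-c_d(\gamma)]$.

Now let $\mathbb F$ be generated by a Brownian motion $W$. Martingale representation gives $d\varrho^\star=-\eta^\star dt+\upsilon\cdot dW$ for a volatility process $\upsilon$. In this case Thm. 3.3 acts as a bang-bang principle.

**Proposition 4.2.** Suppose that $\mathbb F$ is generated by $W$, that $\mathcal L=\{2,\dots,M\}$, and that each $c_i$ agrees on $D_i$ with a function in $C^2(\mathbb R)$. Then a.e. on $\{\upsilon\ne0\}$, every class with $\alpha_i\ne\alpha_1$ is at a power limit or an energy limit.

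The conclusion holds however large the power limits are.

## 5 Examples

The counterexamples to collapse are built by choosing the trajectories first and the net-load afterwards.

**Lemma 5.1.** Let $\alpha_i=0$ for all $i$, let every cost function be $\xi^2/2$, and let $\mathcal L=\{2,\dots,M\}$ with $Z_i=[-P_i,P_i]$. Let $x$ be absolutely continuous, with $x(0)=x^0$ and $\dot x_1\in L^2$. Put
$$\nu_i(t)=\mathsf E_t\int_t^T(x_1-x_i)\,ds .$$
Suppose that for $i\ge2$ we have $|\dot x_i|\le P_i$ a.e., and $\dot x_i=P_i\operatorname{sgn}\nu_i$ a.e. on $\{\nu_i\ne0\}$. Then $x=x^\star$ for some net-load $\ell\in L^2$.

### 5.1 One unscheduled event

This example proves Prop. 3.5. Choose distinct $P_2,\dots,P_M\in(1,2)$, and for $r\ge0$ define
$$f_i(r)=r+P_i-\sqrt{P_i^2+2P_ir+P_ir^2/2}.$$
The square root is at least $P_i+P_ir/2$, because $P_i<2$. Therefore $0\le f_i'<1$, and since $f_i(0)=0$, also $0\le f_i(r)\le r$. Squaring gives
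$$f_i(r)=\frac{(r-f_i(r))^2}{2P_i}-\frac{r^2}{4}. \tag{13}$$

For $t<\tau$, set $x_1(t)=1$ and $x_i(t)=1+f_i(T-t)$. For $t\ge\tau$, put $r=T-\tau$ and
$$x_1(t)=1+\min\{2(t-\tau),\,r\},\qquad x_i(t)=1+\min\{f_i(r)+P_i(t-\tau),\,r\}.$$

*After the event.* Class 1 reaches the level $1+r$ after a time $r/2$. Class $i$ reaches it after a time $d_i=(r-f_i(r))/P_i\le r$. By (13), $d_i\ge r/\sqrt{2P_i}\ge r/2$. Computing the areas of two triangles and using (13) again,
$$\int_\tau^T(x_1-x_i)\,ds=f_i(r)\ge0. \tag{14}$$
The integrand is first nonpositive, then nonnegative, and it vanishes after $\tau+d_i$. So $\nu_i\ge0$ on $[\tau,\tau+d_i]$, where $\dot x_i=P_i$, and $\nu_i=0$ afterwards.

*Before the event.* On $\{t<\tau\}$, split the integral defining $\nu_i$ at $\tau$ and use (14):
$$\nu_i(t)=\int_t^Te^{-(s-t)}\big[-f_i(T-s)+f_i(T-s)\big]\,ds=0 .$$

By Lemma 5.1, $x$ is optimal for some net-load. Before $\tau$ we have $|\dot x_i|<1<P_i$, so no limit is active.

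The marginal costs are the $x_i$ themselves. It remains to show that $1,f_2,\dots,f_M$ are linearly independent on every interval. The largest root of the $i$th radicand is $r_i=-2+\sqrt{4-2P_i}$. These roots are simple, negative and distinct. A nontrivial linear relation would extend analytically down to the largest $r_i$ whose $f_i$ has a nonzero coefficient. Near that point $f_i'$ is unbounded, while the other derivatives in the relation are bounded. This is a contradiction. ∎

### 5.2 Sharpness of the rate

Take $T=1$, $M=2$, $\alpha_i=0$, $\ell=g^0=0$, and let $c_d$ be finite only at $0$. Let $c_i(\xi)=\xi^2/2$ on $D_1=\mathbb R$ and $D_2=[-1,1]$. Let $x^0=(-1,1)$ and $Z_2=[-2/h,2/h]$.

Every plan of finite cost has $x_1=-x_2$ and $x_2(t)\ge1-2t/h$. The two coordinates of any point of $\mathsf X^\star$ have the same sign. Hence
$$\mathsf I[\operatorname{dist}(x^\star,\mathsf X^\star)^2]\ge\int_0^{h/2}(1-2t/h)^2\,dt=h/6 .$$

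### 5.3 The need for an unconstrained class

Let $\mathbb F$ be generated by a scalar Brownian motion, so that it is calm, and let $\tau$ be the time at which the motion first hits $1$. Take $T=2$, fix $g\equiv0$ as above, and let $\ell=3$ on $[\tau,\tau+1]$ and $\ell=0$ elsewhere. For $i=1,2$, let $\alpha_i=0$, $c_i(\xi)=\xi^2/2$ on $D_i=[0,10]$, $Z_i=[-i,i]$ and $x_i^0=i$. The inputs $z_i=i\ell/3$ are feasible.

Fix $t<1$. On $\{t<\tau\}$, the event $\{\tau<t+\varepsilon\}$ has positive conditional probability for each $\varepsilon\in(0,1-t)$. On that event both classes must discharge at full power for one unit of time. Feasibility therefore forces $x_i(t)\ge i(1-\varepsilon)$. Since $x_\sigma(t)=3$, we get $x^\star(t)=(1,2)$ before $\tau\wedge1$.

No limit is active there, the leakage rates are equal, and the marginal costs differ. So (B2) cannot be dropped from Thm. 3.3(i).

## 6 Conclusions

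Given one class without hard limits, state space collapse is unaffected by uncertainty, energy limits and ramp limits. With power limits, it persists among the unsaturated classes for all problem data exactly when the filtration is calm. In that case two broadcast scalars determine the optimal SoC of every unsaturated class. Under the risk of an unscheduled event, the classes may need individual reserves that (11) does not describe.

For saturated classes the results give only the characterization (9c) and the bound of Thm. 3.6. It remains open how to describe the stochastic optimizer when all classes are limited, since feasibility then creates implicit constraints such as those in Section 5.3.

## 7 Appendix

Fubini's theorem and the tower property give
$$\mathsf I\Big[f(t)\int_0^tv\,ds\Big]=\mathsf I\Big[v(t)\,\mathsf E_t\!\int_t^Tf\,ds\Big] \tag{15}$$
whenever $f\in L^1$ and $v$ is bounded, or $f,v\in L^2$.

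**Lemma 7.1.** Let $\eta^\star,c_g'(g^\star)\in L^1$, and define $\lambda^\star,\beta^\star,m_i$ by (8). Let $(\delta x,\delta\gamma)$ be a bounded difference of two plans, and put $\delta g=\int_0^\cdot\delta\gamma$. Then
$$\mathsf I\Big[\sum_im_i\,\delta x_i+c_g'(g^\star)\,\delta g+\beta^\star\delta\gamma\Big]=0 .$$
Boundedness is not needed if $\eta^\star,c_g'(g^\star)\in L^2$.

*Proof.* By (5), $\delta x_\sigma=\int_0^\cdot(\delta g-\sum_i\alpha_i\delta x_i)$. So (15) gives
$$-\mathsf I[\eta^\star\delta x_\sigma]=\mathsf I\Big[\lambda^\star\Big(\delta g-\sum_i\alpha_i\delta x_i\Big)\Big],$$
that is, $\mathsf I[\sum_im_i\delta x_i]=\mathsf I[\lambda^\star\delta g]$. A second use of (15) gives
$$\mathsf I[(c_g'(g^\star)+\lambda^\star)\,\delta g]=-\mathsf I[\beta^\star\delta\gamma]. \tag{16}$$
Combining the two identities proves the lemma. ∎

### Proof of Prop. 2.1

Define a reference plan $p^\circ$ by $\gamma^\circ=0$, $x_i^\circ\equiv x_i^0$ for $i\ge2$, and
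$$\dot x_1^\circ=-\alpha_1x_1^\circ-\ell+g^0-\sum_{i\ge2}\alpha_ix_i^0,\qquad x_1^\circ(0)=x_1^0 .$$
Let $\Phi(\xi)=c_1(\xi)+c_1(-\xi)$, an even convex function. Let $\mathcal O$ be the set of processes $f$ with $\mathsf I[\Phi(rf)]<\infty$ for all $r$. It is a linear subspace of $L^2$ that contains $\ell$ and all bounded processes. By Jensen's inequality it contains every process dominated by a multiple of $1+\int_0^T|\ell|\,dt$. Hence $x_1^\circ,\dot x_1^\circ\in\mathcal O$, and $J(p^\circ)<\infty$.

(i) Each $\mathcal X_i$ is a continuous affine image of a weakly compact convex subset of $L^2$. The plans therefore form a closed convex set. The functional $J$ is $\mu$-strongly convex, and it is lower semicontinuous by Fatou's lemma. Existence, uniqueness and (6) follow.

(ii) Extend $(x,g,\gamma)$ and $(x^\circ,g^\circ,\gamma^\circ)$ to $t<0$ by the constant $(x^0,g^0,0)$. Write $Sf(t)=h^{-1}\int_{t-h}^tf\,ds$, and put
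$$p^h=p^\circ+(1-h)\,S(p-p^\circ).$$
The difference $p-p^\circ$ vanishes for $t<0$ and solves the homogeneous form of (5), which is invariant under time delay. Hence $p^h$ satisfies (5).

The SoC $x^h$ is absolutely continuous, starts at $x^0$, has derivative in $L^2$, and obeys (7). For $i\in\mathcal L$, its input is an average of values of $z_i$ and of $-\alpha_ix_i^0$, so it lies in $Z_i$. Thus $p^h$ solves (1) and (4).

Jensen's inequality and $c_i\ge0$ give
$$\mathsf I[c_i(Sx_i)]\le\mathsf I[c_i(x_i)]+h\,c_i(x_i^0).$$
By (7), the cost of a class $i\ge2$ therefore increases by at most $h(1+T)c_i(x_i^0)$. The same argument applies to $g$ and $\gamma$.

For class 1,
$$x_1^h=(1-h)Sx_1+he,\qquad e=x_1^\circ+\frac{1-h}{h}(x_1^\circ-Sx_1^\circ),\qquad |e|\le|x_1^\circ|+S|\dot x_1^\circ| .$$
By convexity and Jensen's inequality,
$$\mathsf I[c_1(e)]\le K_1:=\tfrac12\mathsf I[\Phi(2x_1^\circ)+\Phi(2\dot x_1^\circ)]<\infty.$$
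The claim follows with $K=K_1+(1+T)\big[c_g(g^0)+c_d(0)+\sum_ic_i(x_i^0)\big]$. ∎

### Proof of Thm. 3.1

Write $J=J_1+J_2$, where $J_1=\mathsf I[c_1(x_1)+c_g(g)]$. Put $m_1=c_1'(x_1^\star)$ and $m_g=c_g'(g^\star)$.

*Step 1: a variational inequality.* Let $p=p^\star+(\delta x,\delta\gamma)$ be a plan with $(\delta x,\delta\gamma)$ bounded and $J_2(p)<\infty$. For $0<\varepsilon\le1$, put $p^\varepsilon=\varepsilon p^\circ+(1-\varepsilon)p$. Then
$$x_1^\varepsilon=(1-\varepsilon)x_1^\star+\varepsilon\Big[x_1^\circ+\frac{1-\varepsilon}{\varepsilon}\,\delta x_1\Big].$$
The bracket belongs to $\mathcal O$, and the corresponding bracket for $g^\varepsilon$ is bounded. Hence $J(p^\varepsilon)<\infty$.

Optimality of $p^\star$ and convexity of $J_2$ give, for $0<\theta\le1$,
$$\theta^{-1}\big[J_1(p^\star+\theta(p^\varepsilon-p^\star))-J_1(p^\star)\big]\ge J_2(p^\star)-J_2(p^\varepsilon).$$
The difference quotients of $c_1$ and of $c_g$ are integrable at $\theta=1$ and decrease as $\theta\downarrow0$. By monotone convergence both limits are integrable, and
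$$\mathsf I\big[m_1(x_1^\varepsilon-x_1^\star)+m_g(g^\varepsilon-g^\star)\big]\ge J_2(p^\star)-\varepsilon J_2(p^\circ)-(1-\varepsilon)J_2(p). \tag{17}$$

The case $\varepsilon=1$ shows that $m_1(x_1^\circ-x_1^\star)$ and $m_g(g^0-g^\star)$ are in $L^1$. The gradient inequality for $c_1$, evaluated at $x_1^\circ\pm1$, yields
$$|m_1|\le c_1(x_1^\circ+1)+c_1(x_1^\circ-1)-m_1(x_1^\circ-x_1^\star).$$
So $m_1\in L^1$, and similarly $m_g\in L^1$. Letting $\varepsilon\downarrow0$ in (17) now gives
$$J_2(p)-J_2(p^\star)\ge-\mathsf I[m_1\delta x_1+m_g\delta g]. \tag{18}$$

*Step 2: the co-states.* Define
$$\lambda^\star(t)=\mathsf E_t\int_t^Te^{-\alpha_1(s-t)}m_1(s)\,ds,\qquad \eta^\star=\alpha_1\lambda^\star-m_1 .$$
The integral $\Lambda(t)$ inside the expectation satisfies $\Lambda(t)=\int_t^T(m_1-\alpha_1\Lambda)\,ds$. Conditioning gives the first identity in (8). Define $\beta^\star$ and the remaining $m_i$ by (8). Then (9b) holds for $i=1$ by construction, and Lemma 7.1 turns (18) into
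$$J_2(p)-J_2(p^\star)\ge\mathsf I\Big[\sum_{i\ge2}m_i\delta x_i+\beta^\star\delta\gamma\Big]. \tag{19}$$

*Step 3: one component at a time.* Any bounded $\delta x_2,\dots,\delta x_M,\delta\gamma$ can be completed by a bounded $\delta x_1$ so that (5) is preserved. To do so, solve
$$\dot y=-\alpha_1y-\sum_{i\ge2}(\alpha_i-\alpha_1)\delta x_i+\delta g,\qquad y(0)=0,$$
and put $\delta x_1=y-\sum_{i\ge2}\delta x_i$. Thus the components in (19) may be varied separately.

For $i\in\mathcal L$, the elements of $\mathcal X_i$ are uniformly bounded, so (19) gives (9c).

For $i\notin\mathcal L$ with $i\ge2$, replace $x_i^\star$ by a constant $\xi\in D_i$ on an arbitrary subset of $\{|x_i^\star|\le n\}$. Then (19) gives
$$c_i(\xi)-c_i(x_i^\star)\ge m_i(\xi-x_i^\star)\quad\text{a.e.}$$
Let $\xi$ range over a countable dense subset of $D_i$. Since $c_i$ is continuous on $D_i$, (9b) follows. The same argument gives (9a).

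*Converse.* Let $p$ be any plan. Conditions (9) and convexity of $c_g$ bound $J(p)$ from below by the cost of the candidate plus the expression in Lemma 7.1. That expression is zero. ∎

### Proof of Cor. 3.2

The filtration is trivial, so (8) reads $\dot\lambda^\star=\eta^\star$ and $\dot\beta^\star=c_g'(g^\star)+\lambda^\star$, with zero terminal values. Condition (9a) reads $\beta^\star=2\kappa\gamma^\star$.

Each $\psi_i=(c_i')^{-1}$ is $C^1$ with positive derivative. By the implicit function theorem, the function $G$ in (10) is $C^1$. Take the continuous version of $x_\sigma^\star$ given by (5). Then $\eta^\star$ and $x_i^\star=\psi_i(m_i)$ have continuous versions, so $x_\sigma^\star$ and $\lambda^\star$ are $C^1$. It follows that $\eta^\star$ and $x^\star$ are $C^1$, and hence that $\lambda^\star$ and $x_\sigma^\star$ are $C^2$.

Define $z^\star$ by (1). Then (5) gives $z_\sigma^\star=\ell-g^\star$, and the stated equations follow. If the $c_i$ are $C^3$, then $G$ and the $\psi_i$ are $C^2$, and so is $x^\star$.

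In [1] the $z_i$ must be $C^1$ with prescribed initial values, and $g^0=\ell(0)-z_\sigma(0)$. Start from the solution $p^h$ that Prop. 2.1 associates with $p^\star$. Approximate $\gamma^h$ in $L^2$ by continuous functions. For $i\ge2$, approximate $z_i^h$ in $L^2$ by $C^1$ functions with the prescribed initial values. Define $z_1$ by (4), which makes it $C^1$ with the correct initial value. The SoC and generation converge uniformly, so the costs converge to $J(p^h)$. Letting $h\downarrow0$ shows that the optimal values agree. ∎

### Variations supported on a given set

For a set $A$, let $\mathcal W(A)$ be the space of processes $w=\int_0^\cdot v\,ds$ with $v$ bounded and zero off $A$. By the chain rule, if $w\in\mathcal W(A)$, then $|w|$ and $\min\{w^+,1\}$ are also in $\mathcal W(A)$.

The next lemma says that in a calm filtration, a class that can act only on $A$ can still shift its SoC on $A$ with little effect elsewhere.

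**Lemma 7.2.** If $\mathbb F$ is calm, then for every $A$ there are $w_n\in\mathcal W(A)$ with $0\le w_n\le1$ and $w_n\to\mathbb 1_A$ a.e.

*Proof.* By truncation and passage to a subsequence, it suffices to show that $\mathbb 1_A$ is in the $L^2$ closure of $\mathcal W(A)$. Suppose it is not. Then some $b\in L^2$ is orthogonal to $\mathcal W(A)$ and has $\mathsf I[b\mathbb 1_A]>0$. Choose $\varepsilon>0$ so that $A\cap\{b>\varepsilon\}$ is not null, and put $F(t)=\int_0^t(b-\varepsilon)\,ds$.

At a.e. point of $A\cap\{b>\varepsilon\}$ we have $F'(t)>0$, so $F(t)=\max_{[a,t]}F$ for some rational $a\in[0,t)$. We can therefore fix a single rational $a$ such that, with
$$R(t)=\max_{[a,t]}F-F(t),$$
the set $A'=A\cap\{t>a,\ R(t)=0\}$ is not null.

Let $w\in\mathcal W(A')$. It vanishes on $[0,a]$, and its derivative vanishes a.e. where $R\ne0$. Since $F+R$ is nondecreasing, integration by parts gives
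$$\int_a^T|w|\,dF\ge-\int_a^T|w|\,dR=-|w(T)|\,R(T).$$
Also $\mathsf I[b|w|]=0$, because $|w|\in\mathcal W(A)$. Taking expectations,
$$\varepsilon\,\mathsf I[|w|]\le\mathsf E\big[|w(T)|\,R(T)\big].$$

The variable $R(T)\le\int_0^T|b-\varepsilon|\,dt$ is square-integrable. Hence $w(T)\mapsto\mathsf I[w]$ is a well-defined bounded linear functional on a subspace of $L^2(\Omega,\mathcal F_T)$. By the Riesz representation theorem, there is a square-integrable $\zeta$ with $\mathsf I[w]=\mathsf E[\zeta w(T)]$ for all $w\in\mathcal W(A')$. In terms of $v=\dot w$, this reads
$$\mathsf I[v(t)(T-t)]=\mathsf I[v(t)\,\mathsf E_t\zeta]$$
for every bounded $v$ supported on $A'$. So the martingale $N(t)=T-\mathsf E_t\zeta$ equals $t$ a.e. on $A'$. This contradicts calmness. ∎

### Proof of Thm. 3.3(i)

In view of (9b), only $i\in\mathcal L$ needs attention. Drop the index and write $Z=[\underline z,\overline z]$.

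The interval $H=\{\xi:-\alpha\xi\in Z\}$ contains $x^0$, and every trajectory in $\mathcal X$ stays in $H$. Indeed, $H=\mathbb R$ if $\alpha=0$. If $\alpha>0$, then $x(t)$ is an average of $x^0$ and of values of $-z/\alpha$.

Fix $\varepsilon>0$ and $q\in\operatorname{int}D$, and let $k$ be the right derivative of $c$ at $q$. We show that
$$A=\{x^\star<q,\quad m>k,\quad \underline z+\varepsilon\le z^\star\le\overline z-\varepsilon\}$$
is null.

Let $w\in\mathcal W(A)$ with $0\le w\le1$. The trajectory $y=x^\star+\theta e^{-\alpha t}w$ has input $z^\star-\theta e^{-\alpha t}\dot w$, so $y\in\mathcal X$ for small $\theta>0$. To respect the energy limit, set
$$x^\theta=\max\{x^\star,\min\{y,q\}\}.$$
Since $x^\star\le x^\theta\le y$, this trajectory stays in $H$. Two Lipschitz functions have equal derivatives a.e. on the set where they agree. So the input of $x^\theta$ is a.e. one of three values: $z^\star$, the input of $y$, or $-\alpha q$. The last is needed only where $x^\theta=q$, and then $q\in H$. Hence $x^\theta\in\mathcal X$.

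Wherever $x^\theta\ne x^\star$, we have $x^\star<x^\theta\le q$. Convexity gives $c(x^\theta)-c(x^\star)\le k(x^\theta-x^\star)$, and (9c) implies
$$\mathsf I[(k-m)(x^\theta-x^\star)]\ge0 .$$
As $\theta\downarrow0$,
$$\frac{x^\theta-x^\star}{\theta}=\min\Big\{e^{-\alpha t}w,\ \frac{(q-x^\star)^+}{\theta}\Big\}\ \longrightarrow\ e^{-\alpha t}w\,\mathbb 1\{x^\star<q\},$$
and these quotients lie in $[0,1]$. Since $m\in L^1$, we may let $\theta\downarrow0$, and then let $w=w_n\to\mathbb 1_A$ by Lemma 7.2. The result is
$$\mathsf I[(k-m)e^{-\alpha t}\mathbb 1_A]\ge0 .$$
The integrand is negative on $A$, so $A$ is null.

Now suppose that $x^\star<\psi(m)$ at an unsaturated point with $x^\star\in D$. Any rational $q$ strictly between these two values lies in $\operatorname{int}D$, and strong convexity gives $k<m$. Such points are therefore covered by countably many of the null sets $A$. The case $x^\star>\psi(m)$ is symmetric. This proves (11). ∎

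### Proof of Lemma 5.1

Put $\eta^\star=-x_1$ and define $\lambda^\star$ by (8). Then $m_i=x_1$ for all $i$, and (9b) holds.

Let $\gamma$ minimize $\mathsf I[(g^2+\gamma^2)/2+\lambda^\star g]$ over $L^2$. By (15), the first-order condition is $\gamma=\beta^\star$, which is (9a). Set $\ell=g-\dot x_\sigma\in L^2$, so that (5) holds.

For $i\ge2$ and $y\in\mathcal X_i$, (15) gives
$$\mathsf I[(x_i-m_i)(y-x_i)]=\mathsf I[\nu_i(\dot x_i-\dot y)]\ge0 .$$
By convexity this implies (9c). The converse part of Thm. 3.1 completes the proof. ∎

### Proof of Thm. 3.3(ii)

There are a square-integrable martingale $N$ and a time $a<T$ such that $A=\{t<a,\ N(t)=t\}$ is not null. Let $y(t)=1+\zeta\,(t-a)^+$, where $\zeta$ is determined by
$$\int_a^Ty\,ds=N(a)-a.$$
Then $\zeta$ is $\mathcal F_a$-measurable and square-integrable. The process $\nu(t)=\mathsf E_t\int_t^Ty\,ds$ equals $N(t)-t$ for $t\le a$.

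Take $M=2$ and $P_2=1$. With $\operatorname{sgn}0=0$, define
$$x_2(t)=\int_0^t\operatorname{sgn}\nu\,ds,\qquad x_1=x_2+y .$$
Lemma 5.1 applies with $\nu_2=\nu$, so $x$ is optimal for some $\ell\in L^2$.

On $A$ we have $z_2^\star=0$ a.e., so both classes are unsaturated. Since $\alpha_1=\alpha_2$, (11) would force their marginal costs to be equal. But $c_1'(x_1^\star)-c_2'(x_2^\star)=y=1$ on $A$. ∎

### Proof of Lemma 3.4

It suffices to work on an interval $[a,b]$ with $a=t_k<b<t_{k+1}$. If $d=0$, martingales are constant there and the claim is immediate.

Otherwise let $B=W-W(a)$. On a product extension take an independent copy $\tilde B$, and for $0<r<1$ put $B'=rB+\sqrt{1-r^2}\,\tilde B$. Nelson's hypercontractivity theorem [13] states that for such a pair, and any nonnegative functional $\phi$,
$$\big\|\mathsf E[\phi(B)\mid B']\big\|_2\le\|\phi(B)\|_{1+r^2}.$$

Let $N$ be a square-integrable martingale. Then $X(t)=N(t)-t$ is a functional of $\mathcal F_a$ and $B|_{[a,t]}$. Let $X'(t)$ be the same functional with $B'$ in place of $B$. Both $X(t)+t$ and $X'(t)+t$ are martingales in the joint filtration $\mathcal G_t$ generated by $\mathcal F_a$, $B$ and $B'$. Put
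$$\Delta(t)=\mathsf E|X(t)-X'(t)|,\qquad O_t=\{X(t)=X'(t)=0\}.$$

Fix $t<t+h\le b$, and write $f=X(t+h)$ and $f'=X'(t+h)$. Since $|X-X'|$ is a submartingale,
$$\Delta(t+h)-\Delta(t)\ge\mathsf E\big[\mathbb 1_{O_t}|f-f'|\big].$$

Let $\hat{\mathsf E}$ denote expectation given $\mathcal G_t$, and put $\pi=\mathsf P(f\ne0\mid\mathcal G_t)$ and $\theta=\frac1{1+r^2}-\frac12>0$. Apply the Cauchy–Schwarz inequality, Nelson's theorem for the increments after $t$ with $\phi=\sqrt{|f|}$, and then Hölder's inequality. This gives
$$2\,\hat{\mathsf E}\sqrt{|ff'|}\le2\pi^\theta\sqrt{\hat{\mathsf E}|f|\;\hat{\mathsf E}|f'|}\le\pi^\theta\big(\hat{\mathsf E}|f|+\hat{\mathsf E}|f'|\big).$$
On $O_t$ we have $\hat{\mathsf E}f=\hat{\mathsf E}f'=-h$. Since $|f-f'|\ge|f|+|f'|-2\sqrt{|ff'|}$, it follows that $\hat{\mathsf E}|f-f'|\ge2h(1-\pi^\theta)$ on $O_t$. By Jensen's inequality,
$$\Delta(t+h)-\Delta(t)\ge2h\Big[\mathsf P(O_t)-\mathsf P\big(X(t)=0,\ X(t+h)\ne0\big)^\theta\Big].$$

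Integrate over $t\in[a,b-h]$ and divide by $h$. The left side is at most $\Delta(b)$. The integral of the last term tends to zero with $h$, by Jensen's inequality and the $L^1$ continuity of translations applied to $\mathbb 1\{X=0\}$. Therefore
$$\Delta(b)\ge2\int_a^b\mathsf P(O_t)\,dt .$$

Finally let $r\uparrow1$. For every integrable functional $\phi$ of $\mathcal F_a$ and $B$, we have $\phi(B')\to\phi(B)$ in $L^1$. This is clear for bounded functionals that depend continuously on finitely many values of $B$, and these are dense. Hence $\Delta(b)\to0$ and $\mathsf P(O_t)\to\mathsf P(X(t)=0)$. We conclude that $\int_a^b\mathsf P(N(t)=t)\,dt=0$. ∎

### Proof of Thm. 3.6

Apply Prop. 2.1(ii) to $p^\infty$ in the problem without power limits. For $i\in\mathcal L$, (7) shows that $x_i^h$ takes values in $D_i$ and that $|\dot x_i^h|\le|D_i|/h$. By hypothesis its input lies in $Z_i$. So $p^h$ is a plan for the power-limited problem, and
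$$J(p^\infty)\le J(p^\star)\le J(p^h)\le J(p^\infty)+Kh .$$
The distance bounds follow from (6), applied in the problem without power limits. Section 5.2, together with (6), shows that each bound has the correct order. ∎

### Proof of Prop. 3.7

Existence and uniqueness follow as in Prop. 2.1(i).

Fix a set $S$ of classes and a number $\varepsilon>0$. Fix an interval $[t_0,t_1]$ with rational endpoints on which $x_i^\star\in\operatorname{int}D_i$ for all $i\in S$. Let $A$ be the set of times in this interval at which every $z_i^\star$, $i\in S$, is at distance at least $\varepsilon$ from the endpoints of $Z_i$.

Let $V$ be the space of bounded $\mathbb R^S$-valued functions $v$ supported on $A$ with $\sum_{i\in S}v_i=0$. For $v\in V$, let $\dot\delta_i=-\alpha_i\delta_i+v_i$ with $\delta_i(t_0)=0$.

If $\delta(t_1)=0$, then the inputs $z^\star\pm\theta v$ are feasible for small $\theta$. They leave $g$ unchanged, and they change $x$ only on $[t_0,t_1]$. So the linear functional $v\mapsto\sum_{i\in S}\int_{t_0}^{t_1}c_i'(x_i^\star)\delta_i\,dt$ vanishes on the kernel of $v\mapsto\delta(t_1)$. Hence there are constants $k_i$ with
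$$\sum_{i\in S}\Big[\int_{t_0}^{t_1}c_i'(x_i^\star)\,\delta_i\,dt+k_i\delta_i(t_1)\Big]=0\qquad\text{for all }v\in V.$$

Let $\lambda_i$ solve $\dot\lambda_i=\alpha_i\lambda_i-c_i'(x_i^\star)$ with $\lambda_i(t_1)=k_i$. After integration by parts, the identity becomes $\sum_{i\in S}\int_A\lambda_iv_i\,dt=0$. So the $\lambda_i$, $i\in S$, agree a.e. on $A$, and therefore so do their derivatives. The common values serve as $a$ and $b$. A countable union over $S$, $\varepsilon=1/n$ and $[t_0,t_1]$ completes the proof. ∎

### Proof of Prop. 4.1

The Lipschitz assumptions give $m_1,c_g'(g^\star)\in L^2$, and hence $\eta^\star\in L^2$. Formula (12) is then an instance of (15). The claims for the loads follow from (12), (9b) and (9c). The claim for the generator follows from (9a), convexity of $c_g$, and (16). ∎

### Proof of Prop. 4.2

All classes except the first are power-limited. By (5), $x_1^\star$ therefore has an absolutely continuous version, as do the other $x_i^\star$. Using the $C^2$ extension of $c_i$, the process
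$$Y=(\alpha_i-\alpha_1)\lambda^\star+c_1'(x_1^\star)-c_i'(x_i^\star)$$
is a continuous semimartingale with $d\langle Y\rangle=(\alpha_i-\alpha_1)^2|\upsilon|^2dt$.

By (9b), Thm. 3.3(i) and Lemma 3.4, $Y=0$ a.e. on the set where class $i$ is at none of its limits. The occupation times formula [14, Ch. VI] gives $\int_0^T\mathbb 1\{Y=0\}\,d\langle Y\rangle=0$. Hence $\upsilon=0$ a.e. on that set. ∎

## References

[1] J. Mathias, R. Moye, S. Meyn, and J. Warrington, "State space collapse in resource allocation for demand dispatch," in *Proc. IEEE Conf. on Decision and Control*, 2019; arXiv:1909.06869.

[2] J. Mathias, S. Meyn, R. Moye, and J. Warrington, "State-space collapse in resource allocation for demand dispatch and its implications for distributed control design," *IEEE Trans. Automat. Control*, pp. 7616–7628, 2023.

[3] N. Cammardella, J. Mathias, M. Kiener, A. Bušić, and S. Meyn, "Balancing California's grid without batteries," in *Proc. IEEE Conf. on Decision and Control*, 2018, pp. 7314–7321.

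[4] B. Francis, "The optimal linear-quadratic time-invariant regulator with cheap control," *IEEE Trans. Automat. Control*, vol. 24, pp. 616–621, 1979.

[5] M. L. J. Hautus and L. M. Silverman, "System structure and singular control," *Linear Algebra Appl.*, vol. 50, pp. 369–402, 1983.

[6] J. Mathias, R. Anguluri, O. Kosut, and L. Sankar, "Model predictive control for joint ramping and regulation-type service from distributed energy resource aggregations," arXiv:2405.02813, 2024.

[7] O. Bahwal, O. Kosut, and L. Sankar, "Forecast and model predictive control of distributed energy resource aggregators for net-demand balancing," arXiv:2606.06932, 2026.

[8] J.-M. Bismut, "Conjugate convex functions in optimal stochastic control," *J. Math. Anal. Appl.*, vol. 44, pp. 384–404, 1973.

[9] V. E. Beneš, L. A. Shepp, and H. S. Witsenhausen, "Some solvable stochastic control problems," *Stochastics*, vol. 4, pp. 39–83, 1980.

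[10] M. Nutz and M. Voss, "The convergence rate of stochastic tracking with application to optimal execution," arXiv:2608.29468, 2026.

[11] B. Tsirelson, "Triple points: from non-Brownian filtrations to harmonic measures," *Geom. Funct. Anal.*, vol. 7, pp. 1096–1142, 1997.

[12] J. Warren, "On the joining of sticky Brownian motion," *Séminaire de Probabilités*, vol. 33, pp. 257–266, 1999.

[13] E. Nelson, "The free Markoff field," *J. Funct. Anal.*, vol. 12, pp. 211–227, 1973.

[14] D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed. Springer, 1999.
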